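# Wasserstein testing under an unknown noise law

Claude

*Autonomous unpublished manuscript*

## Abstract

Two samples are contaminated by the same additive noise, of which only an exponential moment bound is assumed. We determine the worst-case cost of not knowing the noise law when testing equality of smooth strongly log-concave latent densities in quadratic Wasserstein distance. The benchmark is the best test that knows the law. The comparison allows logarithmic factors in sample size and separation, and alternatives lie strictly inside the latent class. Suppose the benchmark has normalized sample size $N$, the separation involves $D$ frequencies, and $k$ pure-noise observations are available. One test, which uses neither the noise law nor the smoothness, succeeds after the sample size is multiplied by
$$\max\{1,\min(N^{1/3},D^{1/4},\sqrt{N/k})\}.$$
This factor is necessary when the separation is below a negative power of the logarithm and the benchmark size exceeds the noiseless one by a logarithmic power. For infinitely divisible noise the same test loses only logarithms.

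## 1 Introduction

When two samples share their measurement error, equal latent laws give equal observed laws. A valid two-sample test therefore needs no model for the error, and the question is how much power is lost without one. Schubr [1, Theorem 7.1] showed that nothing is lost in order when the error is Gaussian with unknown covariance. That test scans a finite-dimensional family of noise laws.

We keep the latent class and the loss of [1], and allow every noise law satisfying an exponential moment bound. The law may be discrete or asymmetric, and its characteristic function may vanish or oscillate. Up to logarithms, and for alternatives strictly inside the class, Section 2 bounds the cost of not knowing the law and shows that the cost disappears for infinitely divisible noise. Section 3 proves the matching worst-case lower bound for small separations.

The cost is polynomial. In dimension at least three there is a range in which a normalized sample size $N$ must be replaced by $N^{4/3}$. This exponent comes from positivity. A noise law can be approximated by sampling from it, which limits the complexity of the set of frequencies that it suppresses. A random sieve reaches that limit.

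## 2 Two-sample testing with arbitrary shared noise

We attach to each frequency band a gain, measuring how much of a latent perturbation survives the noise. The existence of a successful known-noise test forces small gains to be rare. We then scan sets of bands that have short descriptions.

### 2.1 Experiment and separation

Fix $d\ge1$ and $\alpha=s+\theta\ge2$, with $s$ an integer and $0\le\theta<1$. The class $\mathcal F$ consists of densities $e^{-V}$ on $\mathbb R^d$ with $V\in C^s$ and $mI\preceq\nabla^2V\preceq MI$, where $0<m<M$. Fixed positive caps bound $\|\nabla^iV\|_\infty$ for $3\le i\le s$ and, when $\theta>0$, the $\theta$-Hölder seminorm of $\nabla^sV$. Let $\mathcal F^\circ$ be a class of the same form with smaller positive caps and curvature bounds $m<m^\circ<M^\circ<M$. Let $\mathcal N$ be the set of laws $\nu$ with $\int e^{|z|/\Lambda}\nu(dz)\le2$, for a fixed $\Lambda$.

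The data are three independent samples: $n$ draws from $f*\nu$, $n$ draws from $g*\nu$, and $k\ge0$ calibration draws from $\nu$. Risk means the sum of the worst type-I and type-II errors.

Write $\nu\in\mathcal N(n_0,r)$ if $\nu\in\mathcal N$ and some test, allowed to depend on $\nu$, uses $n_0$ observations per group and has risk at most $1/2$ for
$$f=g\in\mathcal F\qquad\text{against}\qquad f,g\in\mathcal F,\quad W_2(f,g)\ge r.$$
For $0<r\le1$, and with $N/0=\infty$, put
$$h=r^{1/(\alpha+1)},\quad D=h^{-d},\quad N=n_0h^{2\alpha},\quad \Pi=\max\{1,\min(N^{1/3},D^{1/4},\sqrt{N/k})\}.\tag{1}$$
A perturbation of wavelength $h$ and amplitude $h^\alpha$ has transport size $r$. Thus $D$ counts the relevant frequencies, and $N$ is the squared signal-to-noise ratio before contamination.

**Theorem 2.1.** *For $0<\varepsilon<1$ there is a test, depending only on $d,\varepsilon,n,k$, whose rejection probability is at most $\varepsilon$ whenever $f=g$. There is a constant $C$, depending only on $d,\mathcal F,\mathcal F^\circ,\Lambda$, such that its power tends to one as $n\to\infty$, uniformly over $k,n_0,r$, $\nu\in\mathcal N(n_0,r)$ and $f,g\in\mathcal F^\circ$ satisfying any one of the following conditions.*

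*(a) $n\ge n_0\Pi\log^Cn$ and $W_2(f,g)\ge r\log^Cn$.*

*(b) $\nu$ is infinitely divisible, $n\ge n_0\log^Cn$ and $W_2(f,g)\ge r\log^Cn$.*

*(c) $r\le1/C$, $n\ge n_0r^{-d/2}\log^Cn$ and $W_2(f,g)\ge2r$.*

Part (b) covers the Gaussian, Laplace, gamma and compound Poisson laws in $\mathcal N$, including laws that vary with $n$. Part (c) is for severely ill-posed problems, where a logarithmic loss in separation would be too large. If the known-noise separation is $O((\log n)^{-\beta})$ with $\beta>0$, taking $n_0=\lfloor\sqrt n\rfloor$ shows that the test attains the same order on $\mathcal F^\circ$. For Gaussian noise, [1] is sharper in the logarithms. Our test is an exhaustive search, and no computational efficiency is claimed.

Throughout this section $L=\log n$ and $n$ is large. We write $X\lessapprox Y$ for $X\le L^CY$, with $C$ depending only on fixed parameters. A quantity is *negligible* if it is $O(e^{-cL^2})$.

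Translating a Gaussian shows that $\mathcal N(n_0,r)$ is empty unless $r\ge cn_0^{-1/2}$, so we may assume $r\ge1/n$. The test will include a comparison of means. We may therefore also assume that the means of $f,g$ differ by at most one. In the analysis, the origin is placed at one of them.

### 2.2 Density bounds and a common majorant

The curvature bounds give Gaussian upper and lower envelopes for $f,g$, and scores of size $O(1+|x|)$. Taylor expansion along an optimal coupling gives
$$\int\varphi(f-g)\le\|\nabla\varphi\|_{L^2(g)}W_2(f,g)+\tfrac12\|\nabla^2\varphi\|_\infty W_2(f,g)^2.\tag{2}$$

Put $\rho=f+g$, $W=W_2(f,g)>0$, $a=\log(2+1/W)$ and $t=c_0W^2a^{-d/2}$. Let $\chi$ be a smooth $[0,1]$-valued function of $\rho/t$, equal to zero on $\{\rho\le t\}$ and one on $\{\rho\ge2t\}$. Then $|\nabla\chi|\le C(1+|x|)$. For small $c_0$,
$$W\le C\sup\Big\{\int\chi\varphi(f-g):\int(\varphi^2+|\nabla\varphi|^2)\rho\le1\Big\}.\tag{3}$$

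To prove this, use Peyre's inequality [2],
$$W_2(\mu,\mu')\le2\sup\Big\{\int\varphi\,d(\mu-\mu'):\int|\nabla\varphi|^2d\mu\le1\Big\},$$
with $\mu=\rho/2$ and $\mu'=f,g$. Each component has Poincaré constant at most $1/m$ [3], and $\int\min(f,g)\ge c$. Hence $\rho$ satisfies a Poincaré inequality, and centering $\varphi$ gives (3) without $\chi$. The Gaussian envelope gives $\int_{\rho\le2t}\rho\le Ct\log^{d/2}(1/t)$, an arbitrarily small multiple of $W^2$. Cauchy–Schwarz absorbs the term containing $1-\chi$.

**Lemma 2.2.** *If $f,g\in\mathcal F^\circ$, there is $\bar g\in\mathcal F$ with $\rho\le C\bar g$ everywhere and $\bar g\le C\rho$ on $\{\rho\ge t\}$. It satisfies every class constraint with a fixed margin, and its potential has uniformly bounded derivatives of orders $2,\dots,s+1$.*

*Proof.* We first show that the potentials satisfy
$$|V_f-V_g|+|\nabla V_f-\nabla V_g|\le C\quad\text{on }\{\rho\ge t\}.\tag{4}$$
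If $W$ is bounded below, this set is bounded and (4) is immediate. So assume that $a$ is large.

Suppose $g(y)\ge C'W^2a^{d/2+1}$. Then $|y|=O(\sqrt a)$, and each density varies by a bounded factor on the support of $\vartheta=(a^{-1/2}-|\cdot-y|)_+$. The squared norms of $\vartheta$ in $L^2(f)$ and $L^2(g)$ are comparable to $f(y)a^{-d/2-1}$ and $g(y)a^{-d/2-1}$. The norms differ by at most $W$, since $\vartheta$ is 1-Lipschitz. For large $C'$ this gives $f(y)\asymp g(y)$.

Now let $\rho(x)\ge t$, say $g(x)\ge t/2$. If $|x|\le c_1\sqrt a$ with $c_1$ small, then $g\ge e^{-a}$ on the unit ball about $x$. Otherwise $|\nabla V_g(x)|\ge c\sqrt a$, and $g\ge cte^{c\sqrt a}$ on the unit ball about $x-2\nabla V_g(x)/|\nabla V_g(x)|$. In either case the preceding paragraph bounds $V_f-V_g$ on that ball. Its Hessian is bounded, so (4) follows. This inward step is adapted from [1, Section 3.4].

Fix $m<m'<m^\circ$. Let $V_*-m'|x|^2/2$ be the convex envelope of $\min(V_f,V_g)-m'|x|^2/2$. An upper bound on second differences passes to minima. It also passes to convex envelopes, by translating all points in a convex combination. Thus $m'I\preceq\nabla^2V_*\preceq M^\circ I$ in distributions. Also $V_*\ge m'|x|^2/2-C$, so $1\le\int e^{-V_*}\le C$.

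If $\rho(x)\ge t$, then (4) and $m'<m^\circ$ show that both potentials dominate
$$y\mapsto V_g(x)+\nabla V_g(x)\cdot(y-x)+\tfrac{m'}2|y-x|^2-C.$$
Hence $V_*(x)\ge V_g(x)-C$. Convolve $V_*$ with a Gaussian of large fixed variance. This changes it by a bounded amount, preserves the Hessian bounds, and makes the required higher derivatives and Hölder seminorm small. Exponentiating and normalizing gives $\bar g$. □

### 2.3 Periodic weights and Fourier bands

Set $\eta=e^{-L^2}$, $P=L^3$, $\mathbb T=\mathbb R^d/P\mathbb Z^d$ and $\Gamma=(2\pi/P)\mathbb Z^d$. Integrals on $\mathbb T$ use Lebesgue measure, and $f^\sharp$ denotes periodization. Write $\widehat\nu(\xi)=\int e^{-\mathrm i\xi\cdot z}\nu(dz)$. The action of a Fourier multiplier $\mathfrak m$ is denoted by $\mathfrak m[u]$, so $\widehat\nu[u]=u*\nu$.

A *weight* is a positive function $w$ on $\mathbb T$ whose logarithm is bounded in absolute value by $L^2$ and is $L^2$-Lipschitz. Put $\|u\|_w^2=\int|u|^2/w$. Convolution with a probability law preserves weights. Cauchy–Schwarz and Parseval give
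$$\|u*\nu\|_{w*\nu}\le\|u\|_w,\qquad\|\mathfrak m[u]\|_{w'}\le\eta^{-1}\sup|\mathfrak m|\,\|u\|_w,\tag{5}$$
where the supremum is over the spectrum of $u$.

Record $\log w$ to a small constant accuracy on a grid of mesh $cL^{-2}$. This gives a finite family $\mathcal W$ of weights, with $\log|\mathcal W|\lessapprox1$, that approximates every weight within a factor $e$.

For $f\in\mathcal F$, the function $f^\sharp+\eta$ is a weight. Moreover, the $C^\alpha$ norm of $f^\sharp$ on the ball of radius $L^{-2}$ about $x$ is $\lessapprox f^\sharp(x)+\eta$. Indeed, within distance $CL$ of the mean the score is $O(L)$ and the product rule applies. The remaining translates contribute less than $\eta$. The same statements hold for $\rho$.

Let $\phi$ be the probability density on $\mathbb T$ proportional to $\prod_i\cos^{2\lceil L^{10}\rceil}(\pi x_i/P)$. Its Fourier coefficients are nonnegative and supported in a ball of radius $B\asymp L^7$. On the fundamental cube $\phi\le CL^{2d}e^{-L^4|x|^2}$, and each fixed derivative is $\lessapprox e^{-L^4|x|^2}$ in modulus. Consequently, for $|\beta|\le2$,
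$$\phi*w^\beta\asymp w^\beta,\qquad(\phi^2+|\nabla\phi|^2)*w^\beta\lessapprox w^\beta.$$

For $j\in\Gamma$, the *band* $\mathcal U_j$ consists of trigonometric polynomials with spectrum within distance $B$ of $j$. Its dimension is $\lessapprox1$. With $e_j(x)=e^{\mathrm ij\cdot x}$, put $v_j=v*(\phi e_j)\in\mathcal U_j$. Then
$$\sum_j|v_j(x)|^2=P^d\int|v(x-z)|^2\phi(z)^2dz,\qquad\sum_jv_j=P^d\phi(0)v.\tag{6}$$

**Lemma 2.3.** *Let $w$ be a weight and $\beta\in\{1/2,1\}$.*

*(i) If $u$ has spectrum within distance $T\ge B$ of $j$, then $\|w^{-\beta}(\partial_l-\mathrm ij_l)u\|_p\le CT\|w^{-\beta}u\|_p$ for $p=2,\infty$.*

*(ii) If $u\in\mathcal U_j$, then $\|w^{-\beta}u\|_\infty\lessapprox\|w^{-\beta}u\|_2$.*

*(iii) If the spectra of $u_1,u_2,\dots$ are more than $2B$ apart, then $\|\sum u_i\|_w^2\asymp\sum\|u_i\|_w^2$.*

*Proof.* Replace $w^{-\beta}$ by the comparable trigonometric polynomial $\widetilde w=\phi*w^{-\beta}$. It satisfies $|\nabla\widetilde w|\le L^2\widetilde w$, and multiplication by it enlarges spectra by at most $B$. Apply Bernstein's inequality, Cauchy–Schwarz on the Fourier coefficients, and orthogonality, respectively. □

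Let $\Gamma_1=\{|j|\le1\}$ and $\Gamma_T=\{T/2<|j|\le T\}$ for $T=2,4,\dots$. Put $q=(f-g)^\sharp$.

**Lemma 2.4.** *Let $f,g\in\mathcal F$ and $W\ge1/n$. Suppose a weight satisfies $c\rho^\sharp\le w\le C$ everywhere and $w\le C\rho$ on $\{\rho\ge t\}$. Then*
$$\sum_{j\in\Gamma_T}\|q_j/w\|_2^2\lessapprox T^{-2\alpha},\qquad W^2\lessapprox\sum_TT^{-2}\sum_{j\in\Gamma_T}\|q_j\|_w^2.\tag{7}$$
*The term indexed by $T$ in the last sum is $\lessapprox T^{-2\alpha-2}$.*

*Proof.* For fixed $x$, the numbers $q_j(x)$ are Fourier coefficients of $z\mapsto q(x-z)\phi(z)$. This function has $C^\alpha$ norm $\lessapprox w(x)$. Jackson's approximation bound and integration in $x$ give the first inequality. Since $w\le C$, the last assertion follows as well.

Take $\psi=\chi\varphi$ from (3). Its support has radius $O(\sqrt L)$, so we regard it as a function on $\mathbb T$. The other periods of $q$ contribute a negligible amount to the pairing. Moreover $\int(\psi^2+|\nabla\psi|^2)w\lessapprox1$. Parseval's identity for $z\mapsto\psi(x-z)\phi(z)$ and its gradient gives
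$$\sum_j(1+|j|^2)\int|\psi_j|^2w\lessapprox1.$$
Polarizing (6) gives $\sum_j\int q_j\overline{\psi_j}=P^d\|\phi\|_2^2\int q\psi$, and the prefactor is at least one. Cauchy–Schwarz finishes the proof. □

### 2.4 The constraint imposed by a known-noise test

For weights $w_0,w_1$ and $\tau>0$, define the *gain*
$$b_j(\mathfrak m)=\inf\Big\{\|\mathfrak m[u]\|_{w_1}:u\in\mathcal U_j,\ \int u=0,\ \|u\|_{w_0}=1,\ \|u/w_0\|_2\le\tau\Big\}.\tag{8}$$
An empty infimum is infinite.

For the analysis, take $\bar g$ from Lemma 2.2 and put $\bar w_0=\bar g^\sharp+\eta$ and $\bar w_1=\bar w_0*\nu$. Choose $w_0,w_1\in\mathcal W$ within a factor $e$ of these. Write
$$b_j=b_j(\widehat\nu),\qquad S_\delta=\{|j|\le T:b_j\le\delta\},\qquad N_T=n_0T^2r^2.$$

**Proposition 2.5.** *There is $C_1$ such that, if $\nu\in\mathcal N(n_0,r)$, $n_0\le n$, $1\le T\le1/h$ and $\tau\le T^{-\alpha-1}r^{-1}L^{-C_1}$, then*
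$$\sqrt{|S_\delta|}\lessapprox N_T\delta^2\qquad\text{for every }\delta>0.\tag{9}$$

*Proof.* Assume $S_\delta$ is nonempty. Greedily select $j_1,\dots,j_p\in S_\delta$ with $|j_i\pm j_l|>4B$ for $i\ne l$ and $|S_\delta|\lessapprox p$. Let $u_i$ be the real or imaginary part of a minimizer in band $j_i$, whichever has larger $w_0$-norm. By Lemma 2.3(ii),
$$\int u_i=0,\quad\|u_i\|_{w_0}\asymp1,\quad\|u_i/w_0\|_\infty\lessapprox\tau,\quad\|u_i*\nu\|_{w_1}\le\delta.$$
For independent fair signs $\omega_i$, put
$$A_0=TrL^{C_2},\qquad U=A_0p^{-1/2}\sum_i\omega_iu_i,\qquad R=U/\bar w_0.$$
Lemma 2.3(iii) gives $\|U\|_{w_0}\asymp A_0$.

The supremum of the trigonometric polynomial $(\phi*w_0^{-1})U$ is controlled by a grid of $n^{O(1)}$ points. Hoeffding's inequality therefore gives $\|R\|_\infty\lessapprox A_0\tau$ with probability $1-o(1)$. On this event, Lemma 2.3(i) and the product rule give
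$$\|\nabla^iR\|_\infty\lessapprox T^{i-\alpha}L^{C_2-C_1},\qquad0\le i\le s+1.$$
Thus $\|R\|_{C^\alpha}=o(1)$ when $C_1-C_2$ is large. The number $\bar R=\int R\bar g=-\eta\int_{\mathbb T}R$ is negligible, and $f_\omega=\bar g(1+R-\bar R)$ belongs to $\mathcal F$.

Use $\varphi=R$ in (2). The pairing is comparable to $A_0^2$, the gradient norm is $\lessapprox TA_0$, and the Hessian is bounded. Hence $W_2(f_\omega,\bar g)\gtrapprox A_0/T$. Choose $C_2$ to make this distance at least $r$, and then choose $C_1$.

Hold the second group at $\bar g$. By the exponential moment bound, all observations lie in one fundamental cube except with negligible probability. Wrapping them on $\mathbb T$ thus changes total variation by a negligible amount. Up to another negligible error, the wrapped null and alternative densities are proportional to $\bar w_1$ and $\bar w_1+U*\nu$.

The inner product of two likelihood ratios is $1+\omega^TG\omega'$, where $G$ is the Gram matrix of the observed perturbations. Lemma 2.3(iii) gives $0\preceq G\preceq CA_0^2\delta^2p^{-1}I$. The sign-mixture bound in [1, Section 2.5] is
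$$\mathbb Ee^{n_0\omega^TG\omega'}\le\det(I-n_0^2G^2)^{-1/2}\le e^{Cn_0^2\|G\|_{\rm HS}^2}\quad\text{if }n_0\|G\|_{\rm op}\le\tfrac12.$$
Conditioning the signs on the preceding event costs a factor $1+o(1)$ in this second moment. A test of risk at most $1/2$ exists, so $n_0\|G\|_{\rm HS}\ge c$. Therefore $\sqrt p\le Cn_0A_0^2\delta^2$, proving (9). □

Note that $N_T\le N\le n$. By (5) and (9), every finite gain with $|j|\le T$ satisfies
$$N_T^{-1/2}\lessapprox b_j\le C.\tag{10}$$

### 2.5 Short descriptions of the noise

The next lemma is a weighted form of Maurey's empirical approximation [4].

**Lemma 2.6.** *Let $w,w'$ be weights and $\pi$ a probability law with $w*\pi\lessapprox w'$. Let $\pi_\ell$ be the empirical law of $\ell$ draws from $\pi$. With probability at least $1-1/L$,*
$$\|u*(\pi_\ell-\pi)\|_{w'}\lessapprox\ell^{-1/2}\|u\|_w\qquad\text{for all }|j|\le n,\ u\in\mathcal U_j.\tag{11}$$

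*Proof.* Choose orthonormal bases $(v^a)$ and $(\widetilde v^{\,b})$ of $\mathcal U_0$ for the two norms. Multiplication by $e_j$ gives bases of $\mathcal U_j$. Translation by $z$ has matrix entries
$$e^{-\mathrm ij\cdot z}\langle v^a(\cdot-z),\widetilde v^{\,b}\rangle_{w'}.$$
Their moduli do not depend on $j$. Lemma 2.3(ii) bounds their squared moduli by $\lessapprox\int w(x-z)/w'(x)\,dx$, whose $\pi$-mean is $\lessapprox1$.

Symmetrization and the maximal inequality for $n^{O(1)}$ Rademacher sums bound the expected maximum over $j$ of each empirical entry error by $\lessapprox\ell^{-1/2}$. Sum over the $\lessapprox1$ entries and apply Markov's inequality. □

Let $\mathcal G$ be a grid in $\mathbb T$ of mesh comparable to $\eta^2$. For $\ell\le n^2$, (5) shows that rounding the atoms to $\mathcal G$ preserves (11).

Let $\mathcal P$ consist of polynomials of degree at most $L^2$ whose coefficients lie in $e^{-L^4}(\mathbb Z+\mathrm i\mathbb Z)$ and have modulus at most $n$. Let $\mathcal M_\ell$ consist of the multipliers
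$$\widehat\pi\qquad\text{and}\qquad\exp(\Phi+\kappa\widehat\pi),$$
where $\pi$ is the empirical law of an $\ell$-tuple in $\mathcal G$, $\Phi\in\mathcal P$ and $\kappa\in\{1,\dots,n\}$. Then $\log|\mathcal M_\ell|\lessapprox\ell$.

For general noise, (11) approximates the gains additively. Infinite divisibility gives a multiplicative approximation.

**Lemma 2.7.** *In Proposition 2.5, suppose that $\nu$ is infinitely divisible and that some gain is finite. There are $\ell\lessapprox1$ and $\mathfrak m\in\mathcal M_\ell$ with $e^{-2}b_j\le b_j(\mathfrak m)\le e^2b_j$ for all $|j|\le T$.*

*Proof.* Let $\Sigma$ and $\lambda$ be the Gaussian covariance and Lévy measure in the Lévy–Khintchine formula [5]. The covariance of $\nu$ is $\Sigma+\int zz^T\lambda(dz)$, which is bounded. Consequently
$$\Psi(\xi)=-\log|\widehat\nu(\xi)|=\tfrac12\xi^T\Sigma\xi+\tfrac12\int|1-e^{\mathrm i\xi\cdot z}|^2\lambda(dz)\le C|\xi|^2.$$
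Minkowski's inequality shows that $\sqrt\Psi$ is subadditive.

By modulation, (8) is feasible whenever $B<|j|\le T$, since the integral constraint is then automatic. By (5) and (10), each such band contains a frequency with $|\widehat\nu|\ge\eta^2$. Every point in the ball of radius $T'=T+B$ is within $4B$ of one of these frequencies or of zero. Hence $\Psi\lessapprox1$ on that ball. Averaging over the ball gives
$$\int\min(1,T'^2|z|^2)\,\lambda(dz)\lessapprox1.\tag{12}$$

Restrict $\lambda$ to $|z|>1/T'$ and add mass at zero, obtaining $\kappa\pi$ with $\pi$ a probability law and $\kappa\lessapprox1$ a positive integer. Then $\widehat\nu=\exp(\Phi_0+\kappa\widehat\pi)$, where
$$\Phi_0(\xi)=-\kappa-\mathrm iz_0\cdot\xi-\tfrac12\xi^T\Sigma\xi+\int_{|z|\le1/T'}(e^{-\mathrm i\xi\cdot z}-1+\mathrm i\xi\cdot z)\lambda(dz).$$
The bounded mean and covariance give $|z_0|\le C\sqrt\kappa$, and all Taylor coefficients are $\lessapprox1$. By (12), truncation at degree $\lfloor L^2\rfloor$ has error $\lessapprox1/\lfloor L^2\rfloor!$ on $|\xi|\le T'$. Rounding gives $\Phi\in\mathcal P$ with $|\Phi-\Phi_0|\le\eta^2$ there.

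Write $\nu=\nu_0*\sum_ip_i\pi^{*i}$, with Poisson weights $p_i=e^{-\kappa}\kappa^i/i!$. Then
$$\nu*\pi=\nu_0*\sum_i(i/\kappa)p_i\pi^{*i}.$$
The terms with $i>10\kappa L^2$ have total mass at most $\eta$. Thus $\bar w_1*\pi\le10L^2\bar w_1+C\eta\lessapprox\bar w_1$.

Apply Lemma 2.6 with $w=w'=w_1$, and use (5) for $\Phi-\Phi_0$. For some $\ell\lessapprox1$ and some rounded $\pi_\ell$, the multiplier
$$E=\Phi-\Phi_0+\kappa(\widehat\pi_\ell-\widehat\pi)$$
has operator norm at most two on every $(\mathcal U_j,\|\cdot\|_{w_1})$ with $|j|\le T$. Both $e^E$ and $e^{-E}$ then have norm at most $e^2$. Take $\mathfrak m=e^E\widehat\nu$. □

### 2.6 The conditional sign test

We use the sign rule of [1, Section 8.5], which is related to the split statistic of [6]. Let $F$ take values in a real Hilbert space, and form the paired differences $F(Y_i)-F(Y_i')$ from the two groups. Average the first $n'=\lfloor n/2\rfloor$ differences. Let $X_i$ be the inner products of this average with the next $n'$ differences. Reject if
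$$\sum X_i>\Big(2H\sum X_i^2\Big)^{1/2}.\tag{13}$$
Under the null the $X_i$ are conditionally independent and symmetric, so the level is at most $e^{-H}$.

Let $\mu$ and $\mathsf C$ be the mean and covariance of one difference, and put
$$\mathsf v=\|\mu\|^2\|\mathsf C\|_{\rm op}/n+\|\mathsf C\|_{\rm HS}^2/n^2.$$
The average of the $X_i$ has mean $\|\mu\|^2$ and variance $O(\mathsf v)$. Also $\mathbb E\sum X_i^2/n'^2=O(\|\mu\|^4/n+\mathsf v)$. For $H\ge1$, Chebyshev's and Markov's inequalities show that the power tends to one if $H=o(n)$ and $H\mathsf v=o(\|\mu\|^4)$.

A *trial* consists of a weight $w$ and a finite set $S\subset\Gamma$. Its feature is
$$F(y)=\big((\phi e_j)(\cdot-y)/\sqrt w\big)_{j\in S}\in L^2(\mathbb T;\mathbb C^S),$$
with the real inner product. Its squared mean difference is
$$\mathcal E(S)=\sum_{j\in S}\|q_j*\nu\|_w^2.$$

Suppose $\rho^\sharp*\nu\le Cw$. By (6), the map $v\mapsto(v_j/\sqrt w)_j$ has norm $\lessapprox1$ on $L^2(1/w)$. This gives $\mathcal E(S)\lessapprox1$ and, by duality, $\|\mathsf C\|_{\rm op}\lessapprox1$. Since $\phi^2*w\lessapprox w$, we have $\operatorname{tr}\mathsf C\lessapprox|S|$, and hence $\|\mathsf C\|_{\rm HS}^2\lessapprox|S|$. For a fixed large $C_*$, the power therefore tends to one whenever
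$$n\mathcal E(S)\ge L^{C_*}\big(H+\sqrt{H|S|}\big).\tag{14}$$

### 2.7 Choosing the trials

For $1\le\ell\le n^2$, form a list $\mathcal L_\ell$ of all trials $(w_1,S)$ with $w_1\in\mathcal W$ and $S$ of one of three types:

- a subset of $\{|j|\le n\}$ with at most $\ell$ elements;
- a ball $\{|j|\le T\}$;
- a set $\{|j|\le T:b_j(\mathfrak m)\le\delta\}$, formed with any $w_0\in\mathcal W$, where $\mathfrak m\in\mathcal M_\ell$ or $\mathfrak m$ is the Fourier transform of the empirical calibration law (when $k\ge1$).

The parameters $T,\tau,\delta$ range over powers of two in $[\eta,1/\eta]$, and trials are counted with multiplicity. On list $\ell$ use
$$H=\log(4\ell^2|\mathcal L_\ell|/\varepsilon)\lessapprox\ell.$$
Also run (13) with $F(y)=y$ and $H=\log(4/\varepsilon)$. This detects a mean difference exceeding one. Reject if any rule rejects. Conditional on the calibration sample, a union bound gives level at most $\varepsilon$.

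We now prove (a) and (b). Lemma 2.4 applies with $w=w_0$. Shells with $T>1/h$ contribute $\lessapprox r^2$ to (7), and there are $O(L)$ other shells. Thus some $T\le1/h$ satisfies
$$\sum_{j\in\Gamma_T}\|q_j\|_{w_0}^2\ge T^2r^2L^{C_3},$$
where $C_3$ can be made arbitrarily large by increasing the constant in the theorem.

Choose the largest dyadic $\tau$ allowed by Proposition 2.5. By (7), bands with $\|q_j/w_0\|_2>\tau\|q_j\|_{w_0}$ contribute $\lessapprox T^2r^2L^{2C_1}$. The others therefore contribute at least $T^2r^2$. Each remaining nonzero $q_j$ is feasible in (8) after normalization, so $\|q_j*\nu\|_{w_1}\ge b_j\|q_j\|_{w_0}$.

By (10), their gains occupy $O(L)$ dyadic intervals. For some dyadic $\delta\le C$, with $x=N_T\delta^2\gtrapprox1$, we obtain
$$n\mathcal E(S)\gtrapprox(n/n_0)\,x\qquad\text{whenever }S\supseteq S_\delta.$$
By (14), part (a) follows once some list contains such a set with
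$$\ell+\sqrt{\ell|S|}\lessapprox\Pi x.\tag{15}$$

If $x\le\Pi$, take $S=S_\delta$ and $\ell=|S|$. Then (9) gives (15). Suppose $x>\Pi$. By (1), at least one of the following cases applies.

*Case $\Pi\ge D^{1/4}$.* Take the ball of radius $T$ and $\ell=1$. Then $\sqrt{|S|}\lessapprox\sqrt D\le\Pi x$.

*Case $\Pi\ge\sqrt{N/k}$.* By Lemma 2.6, with probability $1-o(1)$ the calibration sample gives all finite gains to accuracy $\Delta\lessapprox k^{-1/2}$. Threshold them at a dyadic $\delta'\in[\delta+\Delta,2(\delta+\Delta)]$. Then $S_\delta\subseteq S\subseteq S_{2\delta'}$. With $\ell=1$, (9) gives $\sqrt{|S|}\lessapprox x+N/k\le2\Pi x$.

*Case $\Pi\ge N^{1/3}$.* By Lemma 2.6, some member of $\mathcal M_\ell$ gives the gains to accuracy $\delta$, where
$$\ell\lessapprox\delta^{-2}\le N/x\le\Pi^2.$$
Thresholding at $2\delta$ gives $S_\delta\subseteq S\subseteq S_{3\delta}$, so $\sqrt{|S|}\lessapprox x$. This proves (15), and hence (a).

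For (b), take the multiplier of Lemma 2.7 and threshold at $8\delta$. Then $S_\delta\subseteq S\subseteq S_{64\delta}$ and $\ell\lessapprox1$. Thus (15) holds with $1$ in place of $\Pi$.

### 2.8 Logarithmic separations

For (c), put $v=r^2/(16d)$ and $\gamma=N(0,vI)$. Then $W_2(f*\gamma,g*\gamma)\ge r$.

For small $r$ both smoothed laws belong to $\mathcal F$. To check this we follow the cumulant calculation in [1, Lemma 6.2]. Let $P_x$ have density proportional to $e^{-V(x+\sqrt vz)-|z|^2/2}$. For $2\le i\le s$, the $i$th derivative of the smoothed potential is
$$\mathbb E_{P_x}\nabla^iV(x+\sqrt vz)$$
plus a linear combination of joint cumulants of at least two lower-order derivatives. Those entries are $C\sqrt v$-Lipschitz in $z$, and $P_x$ is 1-strongly log-concave. The cumulants and their first $x$-derivatives are therefore $O(\sqrt v)$. Differentiating $P_x$ also gives $\|P_x-P_{x'}\|_{\rm TV}\le C\sqrt v|x-x'|$. Thus every bound defining $\mathcal F^\circ$, including the Hölder cap, deteriorates by $o(1)$ as $v\to0$.

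The known-noise test distinguishes the smoothed pair. Its observed squared Hellinger distance is consequently at least $c/n_0$, and this remains true after wrapping. With $u=q*\nu$ and $w=(\rho^\sharp+\eta)*\nu$, we obtain
$$\|u*\gamma\|_{w*\gamma}^2\ge c/n_0.$$

Take a dyadic $T\asymp L^8/r$, and let $u'=(P^d\phi(0))^{-1}\sum_{|j|\le T}u_j$. It has the same Fourier coefficients as $u$ up to frequency $T-B$, so $\|(u-u')*\gamma\|_{w*\gamma}$ is negligible. Split the bands into $\lessapprox1$ separated families. Equation (5) and Lemma 2.3(iii) give
$$n_0^{-1}\lessapprox\|u'\|_w^2\lessapprox\mathcal E(\{|j|\le T\}).$$
This ball has $\lessapprox r^{-d}$ elements. Applying (14) with the approximant of $w$ in $\mathcal W$ proves (c), and completes Theorem 2.1.

## 3 Lower bounds from a random sieve

We construct noise laws whose characteristic functions are small on the survivors of a random sieve. A test that knows the law knows where these frequencies lie. The other tests must search for them, and the calibration sample is too small to help.

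### 3.1 Statement of the lower bound

Keep the notation (1). In this section $L=\log n_0$, and the constructions of Section 2 are used at sample size $n_0$.

**Theorem 3.1.** *For every $A>0$ there is $C$ with the following property. Suppose $n_0\to\infty$ and*
$$r\le L^{-C},\qquad n_0\ge(r^{-2}+h^{-2\alpha-d/2})L^C,\qquad n\le n_0\Pi L^{-C}.\tag{16}$$
*Every test using $n$ observations per group and $k$ calibration draws has risk at least $1-o(1)$ for $f=g$ against $W_2(f,g)\ge rL^A$. Here $f,g\in\mathcal F^\circ$, and $\nu$ ranges over $\mathcal N(n_0,r)$ under both hypotheses. The conclusion persists when $g$ is a specified Gaussian with precision strictly between $m^\circ$ and $M^\circ$, and $\nu$ is symmetric with positive characteristic function.*

The quantity $r^{-2}+h^{-2\alpha-d/2}$ is the noiseless sample size up to logarithms [1, Theorem 4.1]. In the range (16), Theorems 2.1 and 3.1 identify $n_0\Pi$ as the required sample size, up to logarithms. The hard noise laws depend on $n_0,r,k$.

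When $k=0$ and $N\le D^{3/4}$, the normalized sample size becomes $N^{4/3}$. This range occurs for $d\ge3$. For example, let $d\ge4$ and consider noise that costs only logarithms at separation $r$ when known. Ignorance of its law raises the worst-case sample size, up to logarithms, from $h^{-2\alpha-d/2}$ to $h^{-2\alpha-2d/3}$. In the same range, calibration starts to help at $k=N^{1/3}$ and removes the polynomial loss at $k=N$.

### 3.2 The noise laws

Take $C_1=A+11$, and choose large constants $C_2,C_3,C$ in that order. Let $K=2^J$ be the largest power of two not exceeding $\max(1,\Pi^2L^{-C_3})$. Set
$$\Omega=L^{10},\quad R=\lfloor h^{-1}L^{-C_1}\rfloor,\quad G=\lceil L\rceil K^2,\quad Q=\lfloor R^d/G\rfloor,\quad\delta^2=L^{C_2}\sqrt K/N.$$
If $J\ge1$, then $K\le L^{-C_3}\min(N^{2/3},D^{1/2},N/k)$. Together with (16), this gives
$$J\le L,\qquad Q\ge3,\qquad\delta^2K\le L^{-10},\qquad k\delta^2\sqrt K\le L^{-10}\ \text{ if }J\ge1.\tag{17}$$
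When $J=0$, all sums over sieve levels are empty. The noise is then deterministic and the calibration sample can be discarded. When $J\ge1$, we have $k\le n_0$.

For $1\le i\le J$, choose a prime $p_i\in(2^iL,2^{i+1}L]$. Attach an independent fair sign $\sigma_i(y)$ to each residue modulo $p_i$, and put $\epsilon_i=\delta2^{(J-i)/4}$. Let $\mathsf u_e$ be the uniform law on the multiples of $2\pi/e$ in $\mathbb R/2\pi\mathbb Z$. Consider the measure
$$\Big(1+\delta+\sum_i\epsilon_i\Big)\mathsf u_1+(2-2\cos\vartheta)\mathsf u_Q+\sum_i\Big(\frac1J+2\epsilon_i\sum_{y\bmod p_i}\sigma_i(y)\cos((1+Qy)\vartheta)\Big)\mathsf u_{Qp_i}.\tag{18}$$

With probability $1-o(1)$, Hoeffding's inequality bounds each inner sum by $L\sqrt{p_i}$ at every atom. Since $\epsilon_i\sqrt{p_i}\le\delta\sqrt{2KL}$, (17) then makes every summand nonnegative. The total mass does not depend on the signs.

The Fourier coefficient $F(x)$ of (18) is at least one unless $x\equiv\pm1\pmod Q$. In those classes,
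$$F(\pm(1+Qy))=\delta+\sum_i\epsilon_i(1+\sigma_i(y)).\tag{19}$$

Push (18) forward by $\vartheta\mapsto\vartheta(1,R,\dots,R^{d-1})$, add a product Fejér probability density, and normalize. With $\iota(v)=\sum_lv_lR^{l-1}$, this gives a law $\mu_\sigma$ on $(\mathbb R/2\pi\mathbb Z)^d$ such that
$$\widehat\mu_\sigma(v)=c_\mu^{-1}\Big[F(\iota(v))+\prod_l(1-|v_l|/R)_+\Big],\qquad4\le c_\mu\le6.$$

To pass to $\mathbb R^d$, let $\zeta_0$ be the Fejér density with Fourier transform $\prod_l(1-4|\xi_l|/3)_+$. Put $\zeta(z)=\zeta_0(z)e^{-|z|^2/(2L^2)}$. Let $Z$ have law proportional to $\zeta$ times the periodic extension of $\mu_\sigma$, and let $\nu_\sigma$ be the law of $Z/\Omega$. Then
$$\widehat\nu_\sigma(\Omega\xi)=c_\sigma\sum_v\widehat\mu_\sigma(v)\widehat\zeta(\xi-v),\qquad\widehat\zeta=\widehat\zeta_0*N(0,L^{-2}I),\qquad c_\sigma\asymp1.\tag{20}$$
In particular $\widehat\nu_\sigma(j)\ge c\widehat\mu_\sigma(v)\ge c'\delta$, where $v$ is an integer vector nearest to $j/\Omega$.

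The periodization of $\zeta_0$ is constant, so $\nu_\sigma(|z|>u)\le Ce^{-L^{18}u^2/2}$. Hence $\nu_\sigma\in\mathcal N$, and $w*\nu_\sigma\le Cw$ for every weight.

### 3.3 Testing with the noise revealed

We show that $\nu=\nu_\sigma$ belongs to $\mathcal N(n_0,r)$ with probability $1-o(1)$. The exponents hidden in this subsection may depend on $C_1$, but not on $C_2,C_3,C$.

First, for every weight,
$$\|u*\nu\|_w\ge\tfrac12\widehat\nu(j)\|u\|_w\qquad(u\in\mathcal U_j).\tag{21}$$
Indeed, (20) expresses $\widehat\nu$ as a bounded nonnegative function convolved with $N(0,L^{18}I)$. A complex shift with coordinates at most $L^8$ changes the modulus of this Gaussian density by a bounded factor on $|\xi|\le L^{10}$. The remaining integral is negligible. Since $\delta\ge n_0^{-1/2}$, it follows that $|\widehat\nu(j+z)|\le C\widehat\nu(j)$ on that polydisc.

Cauchy's estimate bounds Taylor coefficients of degree $i$ by $C\widehat\nu(j)L^{-8i}$. Lemma 2.3(i) bounds the corresponding monomials, as operators on the band, by $(CL^7)^i$. The nonconstant terms thus have total norm $O(\widehat\nu(j)/L)$, proving (21).

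Take $f,g\in\mathcal F$ with $W_2(f,g)\ge r$. As before, assume their means differ by at most one. Apply Lemma 2.4 with $w\in\mathcal W$ approximating $\rho^\sharp+\eta$. There is a deterministic $T_*\lessapprox1/h$ beyond which the shells in (7) can be absorbed in $W^2$. Some $T\le T_*$ therefore satisfies
$$\sum_{j\in\Gamma_T}\|q_j\|_w^2\gtrapprox T^2r^2.\tag{22}$$

Call $j$ *weak* if $|j|\le T_*$ and the integer vector $v$ nearest to $j/\Omega$ satisfies $|v|_\infty>R/2$ and $\iota(v)\equiv\pm1\pmod Q$. The other bands have $\widehat\nu(j)\ge c$. If they carry half of (22), then (16) and (21) give
$$n_0\mathcal E(\{|j|\le T\})\gtrapprox n_0T^2r^2\gtrapprox L^CT^{d/2}.$$
This suffices for (14) with $H\lessapprox1$.

Otherwise $T\gtrapprox1/h$, and the weak bands carry energy $\gtrapprox h^{2\alpha}$. The map $\iota$ sends each cube of $R^d$ integer points bijectively to an interval of $R^d$ integers. Hence there are $\lessapprox G$ weak bands. Conditioning on the first positive sign in (19) gives
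$$\mathbb EF(1+Qy)^{-4}\le\sum_i2^{-i}\epsilon_i^{-4}+2^{-J}\delta^{-4}=\frac{J+1}{K\delta^4}.$$
Markov's inequality shows that, with probability $1-o(1)$,
$$\sum_{j\text{ weak}}\widehat\nu(j)^{-4}\lessapprox K\delta^{-4}=N^2L^{-2C_2}.\tag{23}$$
This event does not depend on $f,g$.

Partition the weak bands into $O(L)$ sets on which $\widehat\nu(j)\asymp\epsilon$, with $\epsilon$ dyadic. By (21) and (23), one nonempty set $S$ satisfies
$$n_0\mathcal E(S)\gtrapprox N\epsilon^2\gtrapprox L^{C_2}\sqrt{|S|}.$$
A test knowing $\nu$ scans these sets, the dyadic balls and all weights in $\mathcal W$, together with the mean feature. It has level at most $1/4$ with $H\lessapprox1$. For large $C_2$ and $C$, (14) makes its power tend to one. Thus $\nu\in\mathcal N(n_0,r)$.

### 3.4 The surviving frequencies

Choose a set $I$ of $G$ consecutive integers $y$ with $R^d\le1+Qy<2R^d$. Call $y\in I$ a *survivor* if $\sigma_i(y)=-1$ for every $i$.

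**Lemma 3.2.** *With probability $1-o(1)$ there is a set $S_\sigma$ of $K$ survivors with at most $L^2K2^{-i}$ members in each residue class modulo $p_i$, for every $i$. Fix such a set. If $X$ counts its members that survive an independent sieve, then*
$$\mathbb Ee^{tX}\le e^{3t}\qquad(0\le t\le L^{-4}).\tag{24}$$

*Proof.* The expected number of survivors is $G/K=\lceil L\rceil K$. Distinct $y,y'$ both survive with probability
$$K^{-2}\prod_i\big(1+\mathbf 1\{p_i\mid y-y'\}\big).$$
For fixed $y$ and any integer $l\ge1$, at most $G/l$ other members of $I$ are congruent to $y$ modulo $l$. Expand the product and use $\prod_i(1+1/p_i)=1+O(1/L)$. The second moment of the survivor count is at most $G/K+(1+o(1))(G/K)^2$. There are therefore at least $G/(2K)$ survivors with probability $1-o(1)$.

The same expansion bounds the expected number of ordered survivor pairs congruent modulo $p_i$, including equal pairs, by
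$$\frac GK+\frac{3G^2}{K^2p_i}\le5\,\frac GK\,K2^{-i}.$$
Delete every residue class containing more than $L^2K2^{-i}$ survivors, at every level. The expected number deleted is at most $5JG/(KL^2)=o(G/K)$. At least $K$ survivors remain with probability $1-o(1)$, and we take the first $K$.

For (24), let $X_i$ count the members left after $i$ independent levels. Given the first $i-1$ levels, each residue class modulo $p_i$ is retained independently with probability $1/2$. Define $t_J=t$ and $t_{i-1}=\frac12(1+1/L)t_i$. Then $t_i\le3t2^i/K$, so $t_i$ times any class size is at most $1/L$. For $0\le z\le1/L$,
$$\tfrac12(1+e^z)\le\exp\big(\tfrac12(1+1/L)z\big).$$
Hence $\mathbb Ee^{t_iX_i}\le\mathbb Ee^{t_{i-1}X_{i-1}}$. Iteration ends at $e^{t_0K}\le e^{3t}$. □

### 3.5 The mixture

For $y\in I$, let $v_y$ be the integer point of $[0,R)^{d-1}\times[R,2R)$ with $\iota(v_y)=1+Qy$. Let $g$ be a centered isotropic Gaussian with precision in $(m^\circ,M^\circ)$. For further independent signs $\omega_y$, put
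$$u_\omega(x)=h^\alpha K^{-1/2}\sum_{y\in S_\sigma}\omega_y\cos(v_y\cdot x),\qquad f_\omega(x)\propto g(x)\big(1+u_\omega(\Omega x)\big).$$
Under $g$, the distinct frequencies $\Omega v$ are orthogonal up to negligible errors. In particular the normalizing constant differs negligibly from one.

Hoeffding's and Bernstein's inequalities give $\|u_\omega\|_\infty\le Lh^\alpha$ with probability $1-o(1)$. The frequencies of $u_\omega(\Omega\cdot)$ are at most $T_0=2\sqrt d\,h^{-1}L^{-A-1}$. Its $C^\alpha$ norm is thus $O(Lh^\alpha T_0^\alpha)=o(1)$, and $f_\omega\in\mathcal F^\circ$.

Use this function in (2). The pairing is comparable to $h^{2\alpha}$, and the gradient norm is at most $T_0h^\alpha$. Hence
$$W_2(f_\omega,g)\ge ch^\alpha/T_0\ge rL^A.$$

Condition $(\sigma,\omega)$ on all the preceding events, whose joint probability is $1-o(1)$. The null prior is on $(g,g,\nu_\sigma)$, and the alternative prior is on $(f_\omega,g,\nu_\sigma)$.

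We first reduce the observations to a torus experiment. The density of $f_\omega*\nu_\sigma$ at $x$ is proportional to
$$\int\big(1+u_\omega(\Omega x-\vartheta)\big)\sum_{v\in\mathbb Z^d}\zeta(\vartheta+2\pi v)\,g\Big(x-\frac{\vartheta+2\pi v}{\Omega}\Big)\,\mu_\sigma(d\vartheta).$$
The function being periodized is $\zeta_0$ times a Gaussian of width comparable to $L$ and height at most $Ce^{-c|x|^2}$. Since $\widehat\zeta_0$ is supported in $[-3/4,3/4]^d$, Poisson summation makes the inner sum independent of $\vartheta$ up to $O(e^{-cL^2-c|x|^2})$.

Up to negligible total variation, the observed density is therefore
$$p_0(x)\big(1+(u_\omega*\mu_\sigma)(\Omega x)\big),$$
where $p_0$ is $g$ convolved with a law independent of the signs. Under $p_0$, the residue $\Omega x\bmod2\pi$ has uniform density up to a negligible error. The periodization of $\zeta$ is likewise constant up to a negligible error.

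It follows that all the data can be generated, with total error $o(1)$, by applying fixed Markov kernels to torus observations. These consist of $k$ draws from $\mu_\sigma$ and $n$ draws with density
$$1+u_\omega*\mu_\sigma=1+(\delta/c_\mu)u_\omega$$
relative to the uniform law. Here we used $\widehat\mu_\sigma(v_y)=\delta/c_\mu$ at survivors. Under the null the density is one. The second group contributes no information.

For each calibration draw, reveal its mixture component and, for the components in (18), its angle. Use as reference the uniform main sample and the calibration law obtained by replacing all $\sigma_i(y)$ by zero. For two independent choices of the signs, the one-observation likelihood inner products are $1+O_1$ and $1+O_2$, where
$$O_1=\frac{\delta^2h^{2\alpha}}{2c_\mu^2K}\sum_{y\in S_\sigma\cap S_{\sigma'}}\omega_y\omega_y',\qquad O_2=\frac{2J}{c_\mu}\sum_i\epsilon_i^2\sum_{y\bmod p_i}\sigma_i(y)\sigma_i'(y).$$
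The second formula uses $Q\ge3$, which makes the cosines in (18) orthogonal.

By (16),
$$t=(n\delta^2h^{2\alpha}/K)^2=(n/n_0)^2L^{2C_2}/K\le2L^{2C_2+C_3-2C}\le L^{-4}.$$
Averaging over unconditioned $\omega,\omega'$ bounds $e^{2nO_1}$ by $e^{t|S_\sigma\cap S_{\sigma'}|}$. On the event that both sets exist, (24) bounds the expectation of this by $1+o(1)$. Also $p_i\epsilon_i^4\le2LK\delta^4$, so (17) gives
$$\mathbb Ee^{2kO_2}\le\exp\Big(CJ^2k^2\sum_ip_i\epsilon_i^4\Big)=1+o(1).$$

Now use $1+z\le e^z$ and Cauchy–Schwarz. Conditioning the priors costs another factor $1+o(1)$. Both mixtures have likelihood second moment $1+o(1)$ relative to the reference, so their total variation distance tends to zero. This proves Theorem 3.1.

### 3.6 Relation to direct and indirect testing

Butucea [7] treats goodness of fit with known noise. Butucea, Matias and Pouet [8] allow an unknown stable exponent. The closest result is [1], which supplies the latent class, the shared-noise formulation, the use of weighted transport comparisons, and the sign rule.

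In Gaussian sequence models, inverse fourth powers of the singular values govern testing [9], and Proposition 2.5 is a counterpart for whole-space convolution. Laurent, Loubes and Marteau [10] show that direct tests can be optimal for inverse problems. Noisily observed operators are studied in [11, 12, 13]. Schluttenhofer and Johannes [13] assume singular values comparable to a monotone sequence. In that setting calibration does not enter the signal-detection radius, and the adaptive losses they exhibit are iterated logarithms. Theorem 3.1 shows that both conclusions change when the decay is unrestricted and the benchmark knows the law.

The term $D^{1/4}$ reflects the transition between sparse and dense detection at $\sqrt D$ coordinates [14]. Comparison with a better informed test appears for discrete laws in [15], and the reduction to overlaps of random sets is standard in combinatorial testing [16]. The term $N^{1/3}$ and the result for infinitely divisible laws rely on the operator being convolution with a probability measure.
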